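\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[british]{babel}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tV}{\widetilde V}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{Exact identification conditions for\\ latent sender and receiver positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
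\maketitle

\begin{abstract}
Latent space dynamic network actor models give each of $n$ actors a sender
position $u_i$ and a receiver position $v_i$ in $\RR^D$. The positions are
known to be identified, up to a natural group, when $n\ge2D+2$ and both sets
are in general position. We remove both assumptions. We fix two arbitrary
full-dimensional sets of positions, which may contain ties and any other
dependencies, and vary only the invertible matrix $B$ that aligns them in the
predictor $u_i^\top Bv_j$. We give a necessary and sufficient condition for
identification at every $B$, and another for identification at almost every
$B$. The second compares the size of each set of actors with the sum and the
product of two ranks. It has exactly one exception, which involves four actors
and an equality of cross-ratios. For every configuration in general position,
identification holds at almost every alignment if and only if
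$n>D+1+\sqrt{D+1}$, and at every alignment if and only if $n\ge2D+2$. For
block-structured positions, the condition can be read from a graph.
\end{abstract}

\keywords{dynamic network actor models; identifiability; latent space models;
matrix completion; products of subspaces}

\section{Introduction}
\label{sec:intro}

In a dynamic network actor model (DyNAM), an active actor chooses the receiver
of an event from a multinomial logit distribution \citep{sta:blo17}.
\citet{cai:gol26} add a bilinear latent term \citep{hof05} to this choice and
relate summaries of the latent positions to the activity of the actors. These
summaries involve the affinity of an actor with itself, which enters no choice
probability and has to be recovered from the other pairs. Their Proposition~1
shows that this is possible with $n\ge2D+2$ actors in $D$ dimensions, provided
that any $D$ sender positions are linearly independent and any $D+1$ receiver
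positions are affinely independent. We call this proviso \emph{general
position}.

Related results are of two kinds. The first gives sufficient conditions for a
specified configuration, and goes back to the row-deletion condition of
\citet[Theorem~5.1]{and:rub56}. The second assumes that the parameters are
generic. In factor analysis, generic loadings are identified locally
\citep{sha85} and globally \citep{bek:ten97} below the bound of \citet{led37},
and there are sufficient criteria for generic loadings with prescribed zeros
\citep{stu25}. For non-symmetric matrices, unique completion at generic points
is studied by \citet{sin:cuc10}, \citet{kir15} and \citet{gar25}, and
\citet{ber20} show that generic off-diagonal entries have complex completion
rank $n-\lfloor\sqrt n\rfloor$. Results of the first kind require about twice
as many actors as dimensions. Those of the second kind exclude a null set,
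which may contain all the configurations with ties, collinearities or other
structure of interest.

This paper gives conditions that are necessary and sufficient and that apply
to all full-dimensional sets of sender and receiver positions.
Section~\ref{sec:model} separates the two sets from their alignment.
Section~\ref{sec:ident} characterises identification at every alignment
(Theorem~\ref{thm:every}) and at almost every alignment
(Theorem~\ref{thm:main}, our main result). In Section~\ref{sec:app} we apply
the theorems to general position, where the required number of actors falls
from $2D+2$ to about $D+\sqrt D$ outside a null set of alignments, and to
configurations with ties. Section~\ref{sec:discussion} discusses the scope of
the results. The theorems are proved in the appendices.

\section{The model}
\label{sec:model}

\subsection{Choice probabilities and identification}

Let $\calA=\{1,\dots,n\}$ and $D\ge1$. An active actor $i$ selects $j\ne i$
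with probability
\[
p_{ij}(t)\propto\exp\{\zeta^\top s(i,j;t)+u_i^\top v_j\},
\]
where $s(i,j;t)$ are observed statistics. Write $U$ and $V$ for the $n\times D$
matrices with rows $u_i^\top$ and $v_i^\top$, and put $\tV=[V,\one]$. We assume
throughout that the positions are full-dimensional, that is, $\rank U=D$ and
$\rank\tV=D+1$. In particular $n\ge2$.

As in \citet{cai:gol26}, we regard the \emph{contrasts} $u_i^\top(v_j-v_k)$,
$j,k\ne i$, as known. They are preserved by the group $\calG$ of maps
$u_i\mapsto Au_i$, $v_j\mapsto A^{-\top}(v_j+\tau)$, with $A$ invertible and
$\tau\in\RR^D$. A configuration is \emph{identified} if every configuration in
$\RR^D$ with the same contrasts belongs to its $\calG$-orbit. No assumption is
made on the competing configuration.

\subsection{Alignment of the positions}

An \emph{alignment} is an invertible $D\times D$ matrix $B$. It defines the
configuration $(UB,V)$, whose latent predictor is $u_i^\top Bv_j$. Changing $B$
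preserves every linear relation among the senders and every affine relation
among the receivers. Hence a hypothesis on these relations, such as general
position, can only prove that $(U,V)$ is identified by proving it for all
alignments at once. We ask which relations give identification at every
alignment, and which give it at Lebesgue-almost every alignment.

\subsection{Relations among the positions}

The two spaces of relations are
\[
P=\{z\in\RR^n:U^\top z=0\},\qquad Q=\{z\in\RR^n:\tV^\top z=0\}.
\]
For $S\subseteq\calA$, let $P_S$ and $Q_S$ be their restrictions to the
coordinates in $S$, and define
\begin{align*}
\alpha(S)&=\dim P_S=|S|-D+\rank U_{\calA\setminus S},\\
\beta(S)&=\dim Q_S=|S|-D-1+\rank\tV_{\calA\setminus S},
\end{align*}
where a subscript on a matrix selects rows. Thus $\alpha(S)$ is the number of
actors in $S$ minus the number of sender dimensions lost when they are removed,
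and $\beta(S)$ is the same quantity for receivers. Both are non-decreasing in
$S$ and lie between $0$ and $|S|$.

We identify $\RR^S$ with the vectors supported in $S$ and put
\[
\calX_S=\col(\tV)\cap\RR^S,\qquad \calY_S=\col(U)\cap\RR^S.
\]
These are the orthogonal complements of $Q_S$ and $P_S$ in $\RR^S$, of
dimensions $|S|-\beta(S)$ and $|S|-\alpha(S)$. The entrywise product of two
vectors is $x\circ y$, and for subspaces $X\circ Y$ is the span of all such
products.

\section{Identification}
\label{sec:ident}

\subsection{Every alignment}

\begin{theorem}
\label{thm:every}
The configuration $(UB,V)$ is identified for every alignment $B$ if and only if
neither of the following holds.
\begin{itemize}
\item[(i)] Some non-empty $S\subseteq\calA$ satisfies
$\alpha(S)+\beta(S)\le|S|$ and
\[
\alpha(S)+\beta(S)\le D+\alpha(T)+\beta(S\setminus T)
\quad\text{for all }T\subseteq S.
\]
\item[(ii)] $n\le2D+1$, and $V^\top\diag(w)U$ has rank at least $n-D-1$ for
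some $w\in P$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:every}. The theorem gives the weakest
hypothesis on $P$ and $Q$ under which the conclusion of
\citet[Proposition~1]{cai:gol26} is valid. It contains the analogue of the
Anderson--Rubin condition: after deleting any one actor, there remain disjoint
sets of $D$ linearly independent senders and $D+1$ affinely independent
receivers. Indeed, that condition implies $n\ge2D+2$ and
$\alpha(S)+\beta(S)>|S|$ for all non-empty $S$.

\subsection{Almost every alignment}

Call $S$ a \emph{matched quadruple} if
\[
|S|=4,\qquad \alpha(S)=\beta(S)=2,\qquad \calX_S\circ\calY_S\ne\RR^S.
\]
To interpret the last condition, reduce the rows of $U$ and of $\tV$ in $S$
modulo the span of the other rows of the same matrix. This gives vectors
$\bar u_i,\bar v_i\in\RR^2$, and the condition says that the four matrices
$\bar u_i\bar v_i^\top$ are linearly dependent. If the $\bar u_i$ are pairwise
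independent, and so are the $\bar v_i$, it says that the four sender directions
and the four receiver directions have the same cross-ratio.

Call a non-empty set $S$ \emph{critical} if it is not a matched quadruple and
\[
|S|\ge\max\{\alpha(S)+\beta(S),\ \alpha(S)\beta(S)\}.
\]

\begin{theorem}
\label{thm:main}
The configuration $(UB,V)$ is identified for almost every alignment $B$ if and
only if there is no critical set. If there is none, the alignments at which
identification fails lie in a proper algebraic subset of $\RR^{D\times D}$. If
there is one, they contain a non-empty open set.
\end{theorem}

The proof is in Appendices~\ref{app:main} and~\ref{app:product}. A competing
configuration differs from the true one in the unobserved diagonal entries of
some set $S$. This is possible only when $\alpha(S)+\beta(S)\le|S|$, and it
then imposes $\alpha(S)\beta(S)$ conditions on $|S|$ unknowns. Sufficiency
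follows from this count. Necessity is harder, because $U$ and $V$ are arbitrary
and the unknowns need not act independently on the conditions. We show that,
for a minimal set that passes the count, the matched quadruple is the only
degeneracy of this kind.

\section{Application to structured positions}
\label{sec:app}

\subsection{General position}

\begin{corollary}
\label{cor:gp}
Let $(U,V)$ be any configuration in general position.
\begin{itemize}
\item[(a)] If $n\ge2D+2$, it is identified at every alignment.
\item[(b)] If $D+1+\sqrt{D+1}<n\le2D+1$, it is identified at almost every
alignment, but not at every alignment.
\item[(c)] If $n\le D+1+\sqrt{D+1}$, identification fails on a non-empty open
set of alignments.
\end{itemize}
\end{corollary}

\begin{proof}
Put $m=n-D-1$, so that $\alpha(S)=\min(|S|,m+1)$ and $\beta(S)=\min(|S|,m)$.
If $m=0$, every singleton is critical. Let $m\ge1$. A non-empty $S$ satisfies
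$\alpha(S)+\beta(S)\le|S|$ exactly when $|S|\ge2m+1$. There is no such set if
$n\ge2D+2$, so Theorem~\ref{thm:every} gives (a). Any such set has
$\alpha(S)=m+1$ and $\beta(S)=m$, and is therefore not a matched quadruple.
Hence a critical set exists if and only if $n\ge\max\{2m+1,m(m+1)\}$. Since
$n\ge3$, this is equivalent to $n\ge m(m+1)$, that is, to $m^2\le D+1$.
Theorem~\ref{thm:main} gives (c) and the first claim of (b).

Finally, let $w\in P$ be a non-zero relation among $D+1$ senders. All its $D+1$
coefficients are non-zero and the corresponding rows of $\tV$ are independent,
so $\tV^\top\diag(w)U$ has rank $D$. Its last row is $w^\top U=0$. Thus
condition (ii) of Theorem~\ref{thm:every} holds whenever $n\le2D+1$.
\end{proof}

Part (a) is Proposition~1 of \citet{cai:gol26}. For $D=2,3,8,24$ it requires
$6,8,18,50$ actors, whereas part (b) requires $5,7,13,31$.

Part (b) includes configurations that are singular at every alignment, and so
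are out of reach of arguments based on a non-singular Jacobian. Take
$u_i=(1,t_i,\dots,t_i^{D-1})^\top$ and $v_i=t_iu_i$, with distinct $t_i$. Up to
a common rescaling of the coordinates, $P$ and $Q$ consist of the values at the
$t_i$ of the polynomials of degree at most $m$ and $m-1$. For $n\le2D+1$ we get
$\dim(P\circ Q)\le2m<n$, so some non-zero diagonal matrix maps $Q$ into
$\col(U)$. It can be written as $\dot UV^\top+UB\dot V^\top+c\one^\top$. Then
$(\dot U,\dot V)$ changes no contrast to first order and is not tangent to the
$\calG$-orbit.

\subsection{Block structure}

Suppose, as in a co-blockmodel \citep{roh16}, that the senders form $D$ classes
with linearly independent class positions, and that the receivers form $D+1$
classes with affinely independent class positions. The alignment then
parametrises the non-singular tables of contrasts between classes. Form the
bipartite multigraph whose vertices are the classes and in which each actor is
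an edge joining its sender class to its receiver class.

\begin{corollary}
\label{cor:block}
The configuration is identified at almost every alignment if and only if every
class has at least two members and no connected component of the multigraph is
a cycle of length two or four.
\end{corollary}

\begin{proof}
If $S$ contains exactly $f$ whole sender classes and $g$ whole receiver
classes, then $\alpha(S)=|S|-f$ and $\beta(S)=|S|-g$. A class with one member
is critical. If there is no such class, then $f,g\le|S|/2$. So
$\alpha(S)+\beta(S)\le|S|$ holds exactly when $f=g=|S|/2$, that is, when $S$ is
a union of components that are cycles. For such a set,
$\alpha(S)\beta(S)\le|S|$ means $|S|\le4$, so it includes a cycle of length two
or four. A component that is a cycle of length two is critical. So is one that
is a cycle of length four, because the products of its class indicators are the
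four unit vectors.
\end{proof}

\subsection{Two examples}

The exception in Theorem~\ref{thm:main} cannot be dropped. Let $D=2$, $n=6$ and
$u_5=u_6=v_5=v_6=0$. Let $u_1,\dots,u_4$ be pairwise independent, and likewise
$v_1,\dots,v_4$. For $S\subseteq\{1,2,3,4\}$ we have
$\alpha(S)=\beta(S)=\min(|S|,2)$. Adding one of the actors $5,6$ raises both
ranks, and adding the other raises $\alpha$ again. So $\{1,2,3,4\}$ is the only
candidate for a critical set. Identification holds at almost every alignment
if and only if the two cross-ratios are equal. In particular, the functions
$\alpha$ and $\beta$ alone do not decide the question.

Ties can also give identification at every alignment with $n=2D+1$, which
general position never does. Let $D\ge2$. Give $D$ actors the unit vectors as
sender positions and the receiver position $0$. Give the other $D+1$ actors the
sender position $(1,\dots,1)^\top$ and, as receiver positions, the vertices of
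a simplex centred at $0$. If $\alpha(S)+\beta(S)\le|S|$ and $S$ meets one
group, the rank formulae show that it contains the whole of the other, so
$S=\calA$. For this set, (i) fails at $T=\emptyset$, as $\alpha(\calA)=D+1$.
Condition (ii) fails because $V^\top\diag(w)U$ has rank at most one.

\section{Discussion}
\label{sec:discussion}

We have determined which sets of sender and receiver positions are identified
at every alignment and which at almost every alignment. The conditions bear
directly on the position-rate link of \citet{cai:gol26}. In the notation of
\eqref{eq:delta} below, a competing configuration changes the self-affinity of
actor $i$, the inner product of its sender position with its centred receiver
position, by $(1-1/n)\Delta_{ii}$. Any failure of identification therefore
changes the summaries on which the link is built.

Theorem~\ref{thm:main} also holds when the off-diagonal entries of $UBV^\top$
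are observed instead of their contrasts. One drops the translations from
$\calG$, and replaces $\tV$ by $V$ and $\one^\perp$ by $\RR^n$ in the
definitions and proofs. It then decides unique completion of the diagonal for
almost every matrix with any prescribed row and column spaces.

The results have limitations. They concern exact contrasts and give no rate of
estimation. When a critical set exists, we prove failure on an open set of
alignments, which need not be dense. Finally, the conditions range over all
sets of actors, and we do not give a polynomial-time method for checking them.

\begin{appendices}

\section{Identification at a given alignment}
\label{app:given}

Fix a non-empty $S$ and put $k(S)=|S|-\alpha(S)-\beta(S)$. Vectors
$x\in\calX_S$ and $y\in\calY_S$ have unique representations
$x=V\eta+\gamma\one$ and $y=U\theta$. For $C\in\RR^{D\times D}$ and
$w\in\RR^S$, define bilinear forms on $\calX_S\times\calY_S$ by
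\[
W_w(x,y)=\sum_{i\in S}w_ix_iy_i,\qquad
\Phi_{C,w}(x,y)=\eta^\top C\theta+W_w(x,y).
\]

\begin{lemma}
\label{lem:rank}
The configuration $(UB,V)$ is not identified if and only if there are a
non-empty $S$ and $w\in(\RR\setminus\{0\})^S$ such that
$\rank\Phi_{B^{-1},w}\le k(S)$.
\end{lemma}

\begin{proof}
Let $M=UBV^\top$ and $H=\one^\perp$. The restriction $M|_H$ has rank $D$ and
kernel $Q$. A configuration $(U',V')$ has the same contrasts as $(UB,V)$
exactly when
\begin{equation}
\label{eq:delta}
U'V'^\top=M+\Delta+c\one^\top
\end{equation}
for a diagonal matrix $\Delta$ and a vector $c$. If it lies in the same
$\calG$-orbit, then $\Delta$ has constant rows, so $\Delta=0$. Conversely, if
$\Delta=0$, we have two factorisations of $M|_H$ through $\RR^D$. Hence
$U'=UBA^\top$ for an invertible $A$, and $A^\top V'^\top-V^\top$ vanishes on
$H$. This matrix is then of the form $\tau\one^\top$, so the orbits coincide.
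Every map on $H$ of rank at most $D$ factors through $\RR^D$. Therefore
identification fails if and only if $(M+\Delta)|_H$ has rank at most $D$ for
some diagonal $\Delta\ne0$.

Let $S=\{i:\Delta_{ii}\ne0\}$, $w_i=1/\Delta_{ii}$ and $C=B^{-1}$. Consider the
map $z\mapsto\Delta z$ on $K=\ker(M+\Delta)|_H$. Since $\Delta z=-Mz$, it takes
values in $\calY_S$. Its kernel is $\{z\in Q:z_S=0\}$, of dimension
$n-D-1-\beta(S)$. A vector $y=U\theta\in\calY_S$ is in its image if and only if
some $z$ satisfies
\[
z_S=w\circ y,\qquad V^\top z=-C\theta,\qquad \one^\top z=0.
\]
This is the linear system
\[
\tV_{\calA\setminus S}^\top\,z_{\calA\setminus S}
=-\begin{pmatrix}C\theta\\0\end{pmatrix}-\tV_S^\top(w\circ y).
\]
It is solvable exactly when its right-hand side is orthogonal to every
$(\eta,\gamma)$ for which $V\eta+\gamma\one$ vanishes outside $S$, that is,
when $\Phi_{C,w}(\cdot,y)=0$. The image thus has dimension
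$|S|-\alpha(S)-\rank\Phi_{C,w}$. Adding the two dimensions gives $\dim K$, and
\[
\rank(M+\Delta)|_H=n-1-\dim K=D-k(S)+\rank\Phi_{C,w}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:onto}
The linear map $(C,w)\mapsto\Phi_{C,w}$ is onto the space of bilinear forms on
$\calX_S\times\calY_S$. If $S\ne\calA$, or if $\alpha(\{i\})=1$ for all $i$,
every form has a preimage with $w\in(\RR\setminus\{0\})^S$.
\end{lemma}

\begin{proof}
If $S\ne\calA$, then $\one\notin\calX_S$, so $x\mapsto\eta$ is injective, as is
$y\mapsto\theta$. Varying $C$ then gives all forms, for any fixed $w$. If
$S=\calA$, the term $\eta^\top C\theta$ ranges over the forms that vanish at
$x=\one$. Given $\Phi$, it suffices to choose $w$ with $w^\top y=\Phi(\one,y)$
for all $y\in\col(U)$. The solutions form a translate of $P$, on which no
coordinate is constant if all $\alpha(\{i\})=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:every}}
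\label{app:every}

Fix a non-empty $S$ with $k=k(S)\ge0$ and $w\in(\RR\setminus\{0\})^S$. In view
of Lemma~\ref{lem:rank}, we determine when some invertible $C$ gives
$\rank\Phi_{C,w}\le k$. We use two elementary facts about $m\times m'$ matrices
with $m,m'\le D$. Such a matrix is a block of an invertible $D\times D$ matrix
if and only if its rank is at least $m+m'-D$. Also, the largest rank of
$\Phi-W$ subject to $\rank\Phi\le k$ is $\min(m,m',k+\rank W)$.

If $S\ne\calA$, then $\Phi_{C,w}-W_w$ is a block of $C$ in suitable bases, with
$m+m'=|S|+k$. So an invertible $C$ exists if and only if
\begin{equation}
\label{eq:W}
\rank W_w\ge|S|-D.
\end{equation}
If $S=\calA$, then $k=2D+1-n$ and $\Phi_{C,w}(\one,\cdot)=W_w(\one,\cdot)$.
When $w\notin P$, this functional is non-zero. Restricting $y$ to its kernel
and $x$ to $\col(V)$ lowers the ranks of both forms by exactly one, and leaves
a $D\times(D-1)$ block of $C$. The condition becomes $k\ge1$ and
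$(k-1)+(\rank W_w-1)\ge D-1$. The second inequality is \eqref{eq:W}, and it
implies the first because $\rank W_w\le D$. When $w\in P$, the functional is
zero and $\Phi_{C,w}$ has the rank of $C+V^\top\diag(w)U$. The condition is
then $\rank V^\top\diag(w)U\ge n-D-1$, which is weaker than \eqref{eq:W}.

It remains to vary $w$. By the matroid intersection theorem \citep{edm70}, in
the form given by \citet{lov89}, the largest rank of
$\sum_{i\in S}w_if_ig_i^\top$ is the minimum over $T\subseteq S$ of
$\rank\{f_i:i\in T\}+\rank\{g_i:i\in S\setminus T\}$. Applied to the coordinate
functionals on $\calX_S$ and $\calY_S$, this gives
\begin{align*}
\max_w\rank W_w
&=\min_{T\subseteq S}\{\dim\calX_S-\dim\calX_{S\setminus T}
 +\dim\calY_S-\dim\calY_T\}\\
&=k(S)+\min_{T\subseteq S}\{\alpha(T)+\beta(S\setminus T)\}.
\end{align*}
The maximum is attained on a dense set, hence at some $w$ without zero entries.
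So some $S$ and $w$ as above satisfy \eqref{eq:W} exactly when (i) holds. The
remaining possibility is (ii) with a vector $w$ that has no zero entry. Zero
entries can be removed by a small perturbation within $P$, unless
$\alpha(\{i\})=0$ for some $i$. In that case (i) holds with $S=\{i\}$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the following lemma, which is proved in Appendix~\ref{app:product}.

\begin{lemma}
\label{lem:product}
Let $S$ be a critical set that is minimal under inclusion. There are subspaces
$X\subseteq\calX_S$ and $Y\subseteq\calY_S$ with $\dim X=\alpha(S)$,
$\dim Y=\beta(S)$ and $\dim(X\circ Y)=\alpha(S)\beta(S)$.
\end{lemma}

\noindent\textit{``If'' part.}
Suppose that no set is critical. For non-empty $S$ with $k=k(S)\ge0$, let
\[
\calI_S=\{(C,w):\rank\Phi_{C,w}\le k\}.
\]
The forms are matrices of size $(\alpha(S)+k)\times(\beta(S)+k)$, and those of
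rank at most $k$ have codimension $\alpha(S)\beta(S)$. By
Lemma~\ref{lem:onto},
\[
\dim\calI_S=D^2+|S|-\alpha(S)\beta(S).
\]
If $\alpha(S)\beta(S)>|S|$, the projection of $\calI_S$ to the matrices $C$ is
a semialgebraic set of dimension less than $D^2$. Otherwise $S$ is a matched
quadruple. Then $k=0$ and $\calI_S$ is a linear space of dimension $D^2$. It
contains $(0,w)$ for a non-zero $w$ orthogonal to $\calX_S\circ\calY_S$, so its
projection again has dimension less than $D^2$. By Lemma~\ref{lem:rank},
identification can fail only if $B^{-1}$ is in one of these finitely many
projections. Such $B$ form a semialgebraic set of dimension less than $D^2$,
which lies in a proper algebraic set.

\medskip
\noindent\textit{``Only if'' part.}
Let $S$ be a minimal critical set, let $k=k(S)$, and take $X$ and $Y$ from
Lemma~\ref{lem:product}. They have codimension $k$ in $\calX_S$ and $\calY_S$,
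so there is a form $\Phi^0$ of rank $k$ with left kernel $X$ and right kernel
$Y$. If $S=\calA$, no singleton is critical, so all $\alpha(\{i\})=1$. In every
case, Lemma~\ref{lem:onto} gives $\Phi^0=\Phi_{C_0,w_0}$ with
$w_0\in(\RR\setminus\{0\})^S$.

Write the forms in blocks, in bases that end with bases of $X$ and $Y$. At
$\Phi^0$ the $k\times k$ block $\Phi_{11}$ is invertible and the other blocks
vanish. Near $(C_0,w_0)$, the condition $\rank\Phi_{C,w}\le k$ is therefore
\[
\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}=0,
\]
where the second term is absent if $k=0$. At $(C_0,w_0)$, the derivative of the
left-hand side in $w$ is $\dot w\mapsto W_{\dot w}|_{X\times Y}$. This is the
transpose of the multiplication map $X\otimes Y\to\RR^S$, which is injective,
so the derivative is onto. By the implicit function theorem, every $C$ near
$C_0$ admits a solution $w$ near $w_0$, and hence without zero entries. The
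invertible matrices near $C_0$ form a non-empty open set. By
Lemma~\ref{lem:rank}, identification fails at each of their inverses. \qed

\medskip
The dimension count in the first part is in the spirit of the argument of
\citet{bek:ten97} for generic factor loadings. The failure caused by an
unmatched quadruple corresponds to the two completions of a generic $4\times4$
matrix of rank two; see \citet{kir:tom12}.

\section{Proof of Lemma~\ref{lem:product}}
\label{app:product}

Write $\alpha=\alpha(S)$ and $\beta=\beta(S)$. Minimality gives
\begin{equation}
\label{eq:hall}
|T|\le\alpha(T)\beta(T)\qquad\text{for all }T\subsetneq S.
\end{equation}
Indeed, a non-empty set that is not critical is a matched quadruple, or has
$\alpha(T)\beta(T)>|T|$, or has $\alpha(T)+\beta(T)>|T|$. In the last case both
ranks are positive, so their product is at least $\alpha(T)+\beta(T)-1\ge|T|$.

From now on we work on the coordinates in $S$ and abbreviate $P_S,Q_S$ to
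$P,Q$, so that $\calX_S=Q^\perp$ and $\calY_S=P^\perp$. The problem is
symmetric in $P$ and $Q$, and we assume $\alpha\le\beta$.

\subsection{Small cases}

If $\alpha=0$, take $X=0$ and any $Y$ of dimension $\beta$. If $\alpha=1$, then
$|S|\ge\beta+1$, and \eqref{eq:hall} for $S\setminus\{i\}$ gives $|S|=\beta+1$
and $\beta(S\setminus\{i\})=\beta$ for every $i\in S$. So $\calX_S$ is a line
and every $\calX_{S\setminus\{i\}}$ is zero. The line is thus spanned by a
vector with no zero entry, and $X=\calX_S$, $Y=\calY_S$ have the required
property. If $\alpha\ge2$ and $|S|=\alpha+\beta$, then $\alpha\beta\le|S|$
forces $\alpha=\beta=2$. The same choice works, because $S$ is not a matched
quadruple. We may therefore assume that
\begin{equation}
\label{eq:large}
2\le\alpha\le\beta,\qquad |S|>\alpha+\beta,\qquad d:=|S|-\alpha\beta\ge0.
\end{equation}

\subsection{General pairs of subspaces}

The conclusion asks that some minor, a real polynomial in the coordinates of
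bases of $X$ and $Y$, is not identically zero. We may thus complexify all
spaces. Orthogonality refers to the bilinear form $\sum_ix_iy_i$.

For non-empty $T\subseteq S$, let $P[T]$ and $Q[T]$ consist of the vectors of
$P$ and $Q$ supported in $T$. Their dimensions are
$\alpha'=\alpha-\alpha(S\setminus T)$ and $\beta'=\beta-\beta(S\setminus T)$,
where we suppress the dependence on $T$. Applying \eqref{eq:hall} to
$S\setminus T$ gives
\begin{equation}
\label{eq:support}
|T|\ge d+\alpha'\beta'+\alpha'(\beta-\beta')+\beta'(\alpha-\alpha').
\end{equation}
In particular $|T|\ge\alpha'\beta$ and $|T|\ge\alpha\beta'$.

The restrictions of $Q^\perp$ and $P^\perp$ to $T$ are the complements
$Q[T]^\perp$ and $P[T]^\perp$, taken in $\CC^T$. Call a pair $(X,Y)$ in the
product of Grassmannians $\Gr(\alpha,Q^\perp)\times\Gr(\beta,P^\perp)$
\emph{general} if $\dim(X\circ Y)$ is as large as possible and the restrictions
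to every non-empty $T$ satisfy
\begin{equation}
\label{eq:general}
\dim X_T=\min(\alpha,|T|-\beta'),\qquad \dim Y_T=\min(\beta,|T|-\alpha').
\end{equation}
General pairs form a dense Zariski-open set.

Let $(X,Y)$ be general. If a non-zero $x\in X$ vanishes on $T$, then
$\alpha-1\ge|T|-\beta'\ge|T|(1-1/\alpha)$, so $|T|\le\alpha$. With the same
argument for $Y$,
\begin{equation}
\label{eq:zeros}
\text{non-zero vectors of $X$ and $Y$ have at most $\alpha$ and $\beta$ zeros,
respectively.}
\end{equation}
By \eqref{eq:large}, $x\circ y\ne0$ for all non-zero $x\in X$ and $y\in Y$.

\subsection{Consequences of a dependence}

Suppose, for a contradiction, that $\dim(X\circ Y)<\alpha\beta$ for general
pairs, and fix such a pair. There is a relation
\[
x_1\circ y_1+\dots+x_s\circ y_s=0
\]
with independent $x_l\in X$ and independent $y_l\in Y$, and we have just seen
that $s\ge2$. Since $\alpha\beta\le|S|$, there is also a non-zero $\omega$
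orthogonal to $X\circ Y$. Let $T$ be its support.

Take $z\in Q^\perp$, extend $x_1,\dots,x_s$ to a basis of $X$, and replace one
$x_l$ by $x_l+\varepsilon z$. For small $\varepsilon\ne0$, the new product
space contains $z\circ y_l$, by the relation above. It also contains vectors
that tend to a basis of $X\circ Y$ as $\varepsilon\to0$. Maximality of the
dimension forces $z\circ y_l\in X\circ Y$. Thus $\omega\circ y_l$ is orthogonal
to every $z\in Q^\perp$. Perturbing $y_l$ in the same way, we obtain
\begin{equation}
\label{eq:back}
\omega\circ y_l\in Q[T],\qquad \omega\circ x_l\in P[T],\qquad l=1,\dots,s.
\end{equation}

We claim that $|T|>\alpha$. As $\omega\circ X_T$ is orthogonal to $Y_T$, we
have $\dim X_T+\dim Y_T\le|T|$. If $|T|\le\alpha$, then \eqref{eq:general}
gives $\dim Y_T\le\beta'$. Also $\dim Y_T\ge1$, since $\alpha'\le|T|/2$. So
$\beta'\ge1$, and \eqref{eq:support} forces $\beta'=1$, $|T|=\alpha$ and
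$\alpha'=0$. But then $\dim Y_T=\min(\beta,\alpha)\ge2>\beta'$, which is
impossible. This argument did not use $\alpha\le\beta$, so $|T|>\beta$ as well.
By \eqref{eq:zeros}, restriction to $T$ is injective on $X$ and on $Y$.

The vectors in \eqref{eq:back} therefore span $s$-dimensional subspaces
$Q_0\subseteq Q[T]$ and $P_0\subseteq P[T]$. In particular
$2\le s\le\min(\alpha',\beta')$. With $w_i=1/\omega_i$ for $i\in T$,
\begin{equation}
\label{eq:incidence}
w\circ P_0\subseteq X_T,\qquad w\circ Q_0\subseteq Y_T,\qquad
w\perp P_0\circ Q[T]+P[T]\circ Q_0.
\end{equation}
The last property follows from the first two, because $X_T\perp Q[T]$ and
$Y_T\perp P[T]$. Put $h=\dim(P_0\circ Q[T]+P[T]\circ Q_0)$.

\subsection{A dimension count}

Every general pair yields such data, and $(T,s,h)$ takes finitely many values.
Fix a value that occurs for a Zariski-dense set of pairs. The corresponding
restrictions $(X_T,Y_T)$ are Zariski dense in
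\[
\Gr(\alpha,Q[T]^\perp)\times\Gr(\beta,P[T]^\perp),
\]
since every point of this product is the restriction of some pair.

The subspaces $P_0$ and $Q_0$ vary in a constructible set of dimension at most
$s(\alpha'-s)+s(\beta'-s)$. Given them, the vector $w$, taken up to scale,
varies in a set of dimension at most $|T|-h-1$. Given all three, the two
inclusions in \eqref{eq:incidence} define a subset of the product of
codimension $s(|T|-\beta'-\alpha)+s(|T|-\alpha'-\beta)$. For the union of these
subsets to be dense we need
\[
s(2|T|-\alpha-\beta-\alpha'-\beta')\le s(\alpha'+\beta'-2s)+|T|-h-1.
\]
With $e=(\alpha-\alpha')+(\beta-\beta')\ge0$, this reads
\[
(2s-1)|T|-se-3s(\alpha'+\beta')+2s^2+h+1\le0.
\]
Since $\alpha',\beta'\ge s$, inequality \eqref{eq:support} gives
$|T|\ge d+s(\alpha'+\beta')-s^2+se$. After this substitution, the coefficient
of $\alpha'+\beta'$ is $s(2s-4)\ge0$. Using $\alpha'+\beta'\ge2s$, we obtain
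\[
(2s-1)d+2s(s-1)e+(2s-5)s^2+h+1\le0.
\]
This is impossible for $s\ge3$. For $s=2$ it says that $3d+4e+h\le3$. Hence
$e=0$, and \eqref{eq:support} gives $T=S$. We conclude that
\begin{equation}
\label{eq:last}
s=2,\qquad T=S,\qquad \dim(P_0\circ Q)\le h\le3-3d.
\end{equation}

\subsection{The remaining case}

Take a general pair whose data satisfy \eqref{eq:last}. We show that
$\dim(P_0\circ Q)\ge\beta+1$. Let $Z$ be the set of common zeros of $P_0$,
which is also that of $x_1$ and $x_2$. Some non-zero combination of $x_1$ and
$x_2$ vanishes on $Z$ and at one further coordinate, so $|Z|<\alpha$ by
\eqref{eq:zeros}. By \eqref{eq:support}, every non-zero vector of $Q$ has at
least $\alpha$ non-zero entries. Hence the restriction $Q_{S\setminus Z}$ has
dimension $\beta$.

Choose a basis $f,g$ of $P_0$ such that $f$ has no zero outside $Z$. Then
$\dim(f\circ Q)=\beta$. If also $\dim(P_0\circ Q)=\beta$, the space
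$Q_{S\setminus Z}$ is invariant under multiplication by $g/f$, and so by every
polynomial in $g/f$. It is therefore the direct sum of its restrictions to the
level sets $\Lambda$ of $g/f$, and $\sum_\Lambda\beta(\Lambda)=\beta$. A
non-zero vector $g-\lambda f$ of $P$ vanishes on each level set, so
$\Lambda\ne S$ and $\alpha(\Lambda)\le\alpha-1$. Summing \eqref{eq:hall} over
the level sets gives
\[
|S|-|Z|\le(\alpha-1)\beta.
\]
This implies $|Z|\ge\beta\ge\alpha$, contrary to $|Z|<\alpha$.

Thus \eqref{eq:last} gives $\beta+1\le3-3d$. It follows that $d=0$ and
$\alpha=\beta=2$, so $|S|=4=\alpha+\beta$. This contradicts \eqref{eq:large}
and proves the lemma. \qed

\medskip
The perturbation leading to \eqref{eq:back} is the usual tangent-space argument
for a family of matrices at a point of maximal rank. The splitting into level
sets is the stabiliser argument used for entrywise products of linear codes by
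\citet{mir:zem15}.

\end{appendices}

\end{document}
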